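\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spr}{spr}

\title{Descent on the Gradient-based Nikaido-Isoda Function\\ Is Communication Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on the Gradient-based Nikaido-Isoda (GNI) function converges in every player-convex quadratic game that has a Nash equilibrium, monotone or not. The price is communication: with $N$ players and $d$-dimensional actions, each player sends $(N-1)d$ partial derivatives per round. We show that not one of these numbers can be saved. Consider any smooth time-invariant dynamics, with any finite private memory, whose messages vanish when play starts at an equilibrium. If it is stable and converges at a rate determined by the conditioning of the game, however slow, then every player must broadcast at least $(N-1)d$ real numbers per round besides its action. The obstruction is a Stiefel--Whitney class. For potential games the exact answer is $d$, and GNI descent is again optimal. If messages need not vanish, $(N-2)d$ numbers are still required. If they vanish but only local exponential stability is demanded, point-to-point communication still takes $\Omega(N^2d)$ numbers per round.
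\end{abstract}

\section{Introduction}\label{sec:intro}
Let $N\ge2$ players choose actions $x_i\in\R^d$. Write $x=(x_1,\dots,x_N)$, and let $x_{-i}\in\R^m$, $m=(N-1)d$, be the actions of the opponents of player $i$. Player $i$ minimizes over $x_i$ the cost
\begin{equation}\label{game}
 f_i(x)=\tfrac12x^TQ_ix-c_i^Tx_i,
\end{equation}
which is known to that player alone. Let $J_i$ consist of the $d$ rows of the symmetric matrix $Q_i$ that belong to $x_i$. Stacking the $J_i$ gives a square matrix $J$ with $d\times d$ blocks $J_{ij}$. We denote by $\cQ$ the set of profiles $Q=(Q_1,\dots,Q_N)$ with $\|Q_i\|<1$ and $J_{ii}\succ0$ for all $i$. The \emph{potential games} $\cQ^{pot}\subset\cQ$ are those with $J=J^T$. For $Q\in\cQ$, the Nash equilibria (NE) are the zeros of
\[
 F(x)=Jx-c,\qquad F_i(x)=\nabla_if_i(x).
\]

\citet{GNI} introduced the GNI function and observed that it is convex whenever the costs are quadratic. Gradient descent on it therefore converges linearly in every game \eqref{game} that has an NE (their Corollary~1). No monotonicity is needed. However, the method is coupled. In each round, every player must tell each opponent how that opponent's action affects its own term of the GNI function. This takes $(N-1)d$ numbers per player. For scalar actions, the total is the number of off-diagonal entries of $J$.

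One might hope to keep the guarantee and send much less, by using momentum, local estimates, sketches or a slower rate. We show that this is impossible for smooth time-invariant dynamics (defined in \S\ref{sec:model}). If messages vanish at equilibrium, then each player must send $(N-1)d$ numbers per round, no matter how much the others send (\S\ref{sec:quiet}). Thus GNI descent is exactly optimal, for every $N$ and $d$. The bound already holds in an arbitrarily small neighborhood of a single convex common-interest game. For potential games the same argument gives the exact value $d$.

We then relax the two main hypotheses. Allowing messages that do not vanish at equilibrium, such as Hessian entries, saves at most $d$ numbers per player (\S\ref{sec:loud}). Dropping every requirement on the rate saves at most a factor $5+o(1)$, as $N\to\infty$, when each message has one recipient (\S\ref{sec:norate}).

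Our bounds concern the bandwidth of deterministic, time-invariant dynamics. With a clock, the messages of one round can of course be spread over many rounds. For a periodic scheme the bounds apply to a full period.

\section{Related Work}
\citet{HMC} proved that smooth memoryless dynamics without communication cannot converge to NE in all games. \citet{TS} showed that auxiliary states can stabilize any given regular completely mixed equilibrium, but that no payoff-based higher-order dynamics in their class works for all games. These results exclude zero communication and do not say how much is enough. In monotone games none is needed, since the optimistic gradient method converges \citep{GPD}. Recent work on compression in games gives upper bounds \citep{Ren,Balani}. The bit complexity of finding equilibria \citep{HM} and of solving linear systems \citep{VWW} measures a whole computation and does not constrain a single round. Lower bounds for stationary linear methods in games, as in \citet{Azizian}, concern the rate. The homological barrier of \citet{Soleymani} comes from the shape of the equilibrium set, which in our games is an affine space.

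The closest earlier results are in the theory of price adjustment. \citet{SS} and \citet{Jordan83} bounded how much a convergent price mechanism must know about the derivative of excess demand. Jordan's proofs use convergent paths to build a homotopy, an idea that we also use. \citet{MR83} and \citet{Jordan87} showed that local stability can require a larger message space than static realization. We are not aware of an exact bound for players with private memory.

Several other ingredients are borrowed. Evaluating a transfer function at a real unstable frequency is classical in control \citep{YBL}, and transfer functions were used to constrain distributed optimization methods by \citet{SVL}. Lemma~\ref{lem:top} rests on the standard fact that the inclusion of Stiefel manifolds $V_d(\R^q)\subset V_d(\R^\ell)$ is not null-homotopic when $\ell<q+d$ \citep{James}. Section~\ref{sec:norate} builds on the rectangle argument of \citet{MR74} and the mixed-Hessian bound of \citet{Abelson}.

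\section{Communication Protocols for Games}\label{sec:model}
In a \emph{protocol}, player $i$ has a private state $s_i$ of arbitrary finite dimension, whose first $d$ coordinates are its action $x_i$. The process starts at $s=0$ and repeats the following round.
\begin{enumerate}
\item All players observe $x$, at no charge.
\item Real numbers are broadcast one at a time, in a fixed order of speakers. A message of player $i$ is a function of $Q_i,c_i,s_i,x$ and the earlier messages of the round.
\item Player $i$ replaces $s_i$ by a function of $Q_i,c_i,s_i,x$ and all messages of the round.
\end{enumerate}
The \emph{bandwidth} $b_i$ is the number of messages that player $i$ sends in a round. The following is assumed throughout.

\begin{assumption}\label{ass}
The rules in steps 2 and 3 are $C^\infty$ in all their arguments. If $c=0$, so that play starts at an NE, then $s=0$ is a fixed point of the round for every $Q\in\cQ$.
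\end{assumption}

The protocol is \emph{quiet} if all messages are zero at this fixed point. This is the case when messages are linear combinations of iterates, gradients and Hessian-vector products. We say that a protocol \emph{solves} a class $\cG\subset\cQ$ if it has the following two properties.
\begin{itemize}
\item[(S)] For $Q\in\cG$ and $c=0$, the fixed point $s=0$ is Lyapunov stable.
\item[(C)] For each $\sigma>0$ there is a sequence $\epsilon_k\to0$ with the following property. If $Q\in\cG$ and the nonzero singular values of $J$ are at least $\sigma$, then $\|F(x^k)\|\le\epsilon_k\|c\|$ for all $k$ and all sufficiently small $c\in\range J$.
\end{itemize}
Here $c\in\range J$ says that an NE exists. How small $c$ must be may depend on $Q$.

\subsection{GNI Descent as a Protocol}
The GNI function is $V=\sum_iV_i$, where $V_i(x)=f_i(x)-f_i(x_i-\eta F_i(x),x_{-i})$. We take $\eta=1$ and the iteration $x^{k+1}=x^k-\frac1{2N}\nabla V(x^k)$. The next lemma is the guarantee of \citet{GNI}, together with a count of the messages.

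\begin{lemma}\label{lem:gni}
GNI descent is a quiet protocol that solves $\cQ$ with $b_i=(N-1)d$. On $\cQ^{pot}$, its iterates can be produced by a quiet protocol with $b_i=d$.
\end{lemma}
\begin{proof}
Expanding $f_i$ gives $V_i=\frac12F_i^TW_iF_i$, where $W_i=2I-J_{ii}$ satisfies $I\preceq W_i\preceq2I$. Player $i$ can compute $\nabla_jV_i=J_{ij}^TW_iF_i$, and sends it for each $j\ne i$. In a potential game $J_{ij}^T=J_{ji}$ is known to player $j$, so it is enough to broadcast $W_iF_i$.

The Hessian of $V$ lies between $J^TJ$ and $2J^TJ\preceq2NI$. The iteration matrix is therefore symmetric with spectrum in $[0,1]$, which gives (S). The nonzero eigenvalues of the Hessian are at least $\sigma^2$, and $\frac12\|F\|^2\le V\le\|F\|^2$. Hence (C) holds with $\epsilon_k=\sqrt2\,e^{-\sigma^2k/(2N)}$.
\end{proof}

\subsection{Linearization}
Differentiating the iterates of a protocol with respect to $c$ at $c=0$ gives the \emph{linearized protocol}
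\begin{equation}\label{lin}
 s^{k+1}=A(Q)s^k+B(Q)c,\qquad s^0=0,
\end{equation}
with $A$ and $B$ smooth in $Q$. By symmetry it suffices to bound $b_1$, so we group the opponents of player~1 into one system with state $s_o$. Let $y\in\R^\ell$, where $\ell=d+b_1$, collect the action and the messages of player~1. Let $w$ collect those of the opponents. When $c_j=0$ for $j\ne1$, substituting each side's own earlier messages puts a linearized round in the form
\begin{align}
 s_1^+&=A_1s_1+B_1w+E_1c_1, & y&=C_1s_1+D_1w+H_1c_1,\label{one}\\
 s_o^+&=A_os_o+B_oy, & w&=C_os_o+D_oy.\label{opp}
\end{align}
Here $y$ and $w$ are deviations from their values at the fixed point. In the order of speaking, the two equations on the right form a unit triangular system for $(y,w)$. Eliminating $(y,w)$ gives back \eqref{lin}. \emph{If the protocol is quiet, the matrices in \eqref{one} depend only on $Q_1$, and those in \eqref{opp} depend only on $Q_o=(Q_2,\dots,Q_N)$}, because each rule is differentiated at the origin.

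For $z>1$, the discounted average of a sequence $(a^k)$ is $\hat a=(z-1)\sum_{k\ge0}z^{-k-1}a^k$. We write $\spr$ for the spectral radius.

\begin{lemma}\label{lem:lin}
A protocol that solves $\cG$ has the following properties.
\begin{itemize}
\item[\rm(S$'$)] $\spr A(Q)\le1$ for $Q\in\cG$.
\item[\rm(C$'$)] The linearized protocol satisfies {\rm(C)}, with no restriction on the size of $c$.
\end{itemize}
These in turn imply the following for the linearized protocol and $Q\in\cG$.
\begin{itemize}
\item[\rm(a)] For $z>1$, the averages $(\hat s_1,\hat s_o,\hat y,\hat w)$ are the unique solution of the square linear system obtained from \eqref{one}--\eqref{opp} by putting $s^+=zs$. They are continuous in $Q$.
\item[\rm(b)] Given $\sigma>0$, every $z>1$ close enough to $1$ satisfies $\|J\hat x-c\|\le\frac14\|c\|$ in all games covered by {\rm(C$'$)}.
\end{itemize}
\end{lemma}
\begin{proof}
A fixed point of a smooth map is unstable if the derivative there has spectral radius above $1$. This gives (S$'$). For (C$'$), apply (C) to $tc$, divide by $t$ and let $t\downarrow0$.

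By (S$'$), the sequence \eqref{lin} grows at most polynomially, so its average exists. Since $s^0=0$, the average of $(s^{k+1})$ is $z\hat s$. Claim (a) follows because $zI-A(Q)$ is invertible. Finally $\|J\hat x-c\|\le\hat\epsilon\,\|c\|$, and $\hat\epsilon\to0$ as $z\downarrow1$.
\end{proof}

\section{Lower Bound for Quiet Protocols}\label{sec:quiet}
The idea of the proof is as follows. We choose opponents who are content anywhere on a subspace of dimension $m$. Player~1 must be able to steer them in every direction of that subspace, which takes $m$ numbers. As the cost of player~1 is deformed, its steering signal must somewhere degenerate. There it still has to tell the opponents that it is not content, which takes $d$ further numbers. Its action supplies only $d$ of these $m+d$ numbers.

The following lemma makes the count precise. Let $q\ge d$ and $\Pi=(I_d\ \ 0)\in\R^{d\times q}$. For a unit vector $v\in\R^q$ and $\tau\in[0,1]$, put
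\[
 Z(v,\tau)=\Pi\,(I-2\tau vv^T).
\]
Let $\mathcal Z$ be the set of these matrices, and let $\mathcal Z_0$ be the subset given by $\tau\in\{0,1\}$. Both sets are compact. We have $\|Z\|\le1$ on $\mathcal Z$ and $ZZ^T=I$ on $\mathcal Z_0$.

\begin{lemma}\label{lem:top}
Let $Y:\mathcal Z\to\R^{\ell\times d}$ be continuous with $\rank Y(Z)=d$ for all $Z$. Suppose that some $G\in\R^{q\times\ell}$ satisfies $\|ZGY(Z)-I\|<1$ for all $Z\in\mathcal Z_0$. Then $\ell\ge q+d$.
\end{lemma}
\begin{proof}
Every unit vector $g\in\R^q$ is the first row of some $Z\in\mathcal Z_0$: take $\tau=0$ if $g=e_1$, and otherwise take $\tau=1$ and $v$ parallel to $e_1-g$. As $ZGY(Z)$ is invertible, $g^TG\ne0$. So $G$ has rank $q$, and after a change of basis in $\R^\ell$ we may assume $G=(I_q\ \ 0)$.

For $Z\in\mathcal Z_0$, every matrix $Y'$ on the segment from $Y(Z)$ to $G^TZ^T$ satisfies $\|ZGY'-I\|<1$, and so has rank $d$. Attach these segments to both ends of the path $\tau\mapsto Y(Z(v,\tau))$. Since $Z(v,\tau)=Z(-v,\tau)$, the result is a continuous family $\tilde Y$ of rank-$d$ matrices on $\R P^{q-1}\times[0,1]$ with
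\[
 \tilde Y(v,0)=G^T\Pi^T,\qquad \tilde Y(v,1)=R_v\,\tilde Y(v,0).
\]
Here $R_v$ is the reflection of $\R^\ell$ that reverses $(v,0)$.

Glue the two ends of $\R P^{q-1}\times[0,1]\times\R^\ell$ by $R_v$. This gives a vector bundle $\mathcal E$ of rank $\ell$ over $\R P^{q-1}\times S^1$, and the columns of $\tilde Y$ are $d$ pointwise independent sections of it. Hence the Stiefel--Whitney classes $\mathrm w_j(\mathcal E)$ vanish for $j>\ell-d$ \citep[\S4]{MS}.

Let $L$ be the line bundle spanned by $(v,0)$, and let $M$ be the M\"obius bundle on $S^1$. The map $R_v$ is $-1$ on $L$ and the identity on $L^\perp$, so $\mathcal E=(L\otimes M)\oplus L^\perp$. The mod~2 cohomology ring of the base is $\mathbb F_2[\alpha,\beta]/(\alpha^q,\beta^2)$, where $\alpha=\mathrm w_1(L)$ and $\beta=\mathrm w_1(M)$. By the Whitney sum formula,
\[
 \mathrm w(\mathcal E)=(1+\alpha+\beta)(1+\alpha)^{-1}=1+\beta(1+\alpha+\dots+\alpha^{q-1}).
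\]
Thus $\mathrm w_q(\mathcal E)=\alpha^{q-1}\beta\ne0$, and so $q\le\ell-d$.
\end{proof}

We can now prove the main result. By Lemma~\ref{lem:gni}, GNI descent attains both of its bounds.

\begin{theorem}\label{thm:main}
A quiet protocol that solves $\cQ$ has $b_i\ge(N-1)d$ for every player $i$. A quiet protocol that solves $\cQ^{pot}$ has $b_i\ge d$ for every player $i$.
\end{theorem}
\begin{proof}
\emph{The test games.} Put $Sx=\sum_jx_j$ and $f^0(x)=\|Sx\|^2/(4N)$. The Hessian of $f^0$ has norm $\frac12$. Fix $\gamma\in(0,\frac14)$. The Hessian of $f^0+\frac\gamma2\|x_{-1}\|^2$ is positive definite. Call its smallest eigenvalue $2\delta$, and note that $2\delta\le\min\{\gamma,\frac1{2N}\}$. For $Z\in\mathcal Z$ and $u\in\R^d$, give player~1 the following cost.
\begin{align*}
 \text{For }\cQ:&& q&=m,& Px&=x_{-1},& f_1&=f^0+\delta\,x_1^TZx_{-1}-\delta\,u^Tx_1.\\
 \text{For }\cQ^{pot}:&& q&=d,& Px&=x_1,& f_1&=f^0+\tfrac\delta2\,x_1^TZx_1-\delta\,u^Tx_1.
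\end{align*}
In the second case $Z$ is symmetric. In both cases $c_1=\delta u$ and
\[
 F_1(x)=Sx/(2N)+\delta\,(ZPx-u).
\]
The opponents are either all \emph{loose}, with $f_j=f^0$, or all \emph{anchored}, with $f_j=f^0+\frac\gamma2\|x_j\|^2$. Each of these games lies in the class under consideration.

With anchored opponents, all singular values of $J$ are at least $\delta$, for every $Z\in\mathcal Z$. With loose opponents, $F_j(x)=Sx/(2N)$ for $j\ne1$. If $Z\in\mathcal Z_0$, the map $x\mapsto(Sx,ZPx)$ is onto $\R^{2d}$. So the loose game has an NE for every $u$, and $\rank J=2d$. Since the rank is constant and $\mathcal Z_0$ is compact, the nonzero singular values are bounded below.

Fix $z>1$ such that Lemma~\ref{lem:lin}(b) holds for both families. We also require that $z$ is not an eigenvalue of the matrix $A_o$ of the loose opponents.

\emph{Loose opponents.} For $Z\in\mathcal Z$, Lemma~\ref{lem:lin}(a) gives $\hat y=Y(Z)u$, with $Y(Z)\in\R^{\ell\times d}$ continuous in $Z$. By \eqref{opp},
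\begin{equation}\label{transfer}
 \hat s_o=(zI-A_o)^{-1}B_o\,\hat y.
\end{equation}
The vector $\hat x$ consists of coordinates of $\hat y$ and $\hat s_o$. Hence $P\hat x=G\hat y$ for a matrix $G\in\R^{q\times\ell}$ that does not depend on $Z$. For $Z\in\mathcal Z_0$,
\begin{equation}\label{track}
 \delta\,\|ZP\hat x-u\|=\|F_1(\hat x)-F_2(\hat x)\|\le2\|F(\hat x)\|\le\tfrac\delta2\|u\|.
\end{equation}
That is, $\|ZGY(Z)-I\|\le\frac12$ on $\mathcal Z_0$.

\emph{Anchored opponents.} Suppose that $Y(Z)u=0$ for some $Z\in\mathcal Z$. In the loose game, \eqref{transfer} and \eqref{opp} then give $\hat s_o=0$ and $\hat w=0$. Now replace the loose opponents by anchored ones. The equations \eqref{one} do not change, and the equations \eqref{opp} remain homogeneous. So $(\hat s_1,0,0,0)$ also solves the system of Lemma~\ref{lem:lin}(a) for the anchored game. By uniqueness, $\hat x=0$ in that game. Lemma~\ref{lem:lin}(b) gives $\|c\|\le\frac14\|c\|$, so $u=0$.

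Thus $Y(Z)$ has rank $d$ on all of $\mathcal Z$. Lemma~\ref{lem:top} yields $d+b_1=\ell\ge q+d$.
\end{proof}

Since $\gamma$ is arbitrary, the bound $(N-1)d$ holds for a protocol that only solves some neighborhood of the game $f_1=\dots=f_N=f^0$. That game is monotone. An arbitrarily small departure from monotonicity therefore raises the required bandwidth from zero to that of GNI descent.

\subsection{Games with a Unique Equilibrium}
Some of the test games have many equilibria. The bound survives if guarantees are asked only for nonsingular $J$. Consider the following condition, a discrete-time version of the local stability requirement of \citet{HMC}.
\begin{itemize}
\item[(L)] If $Q\in\cQ$ and $J$ is nonsingular, then $\spr A(Q)<1$, and $x^k\to J^{-1}c$ for all sufficiently small $c$.
\end{itemize}
Under (L), the implicit function theorem gives a smooth fixed point $s^\star(c)$ that attracts $s=0$ for small $c$. Differentiating it at $c=0$ shows that
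\begin{equation}\label{dc}
 \text{the action rows of }(I-A(Q))^{-1}B(Q)\text{ form the matrix }J^{-1}.
\end{equation}

\begin{corollary}\label{cor:unique}
A quiet protocol has $b_i\ge(N-1)d$ for all $i$ in each of the following cases.
\begin{itemize}
\item[\rm(i)] There is a sequence $\epsilon_k\to0$ such that every $Q\in\cQ$ with nonsingular $J$ satisfies {\rm(S)} and $\|F(x^k)\|\le\epsilon_k\|J^{-1}c\|$ for all sufficiently small $c$.
\item[\rm(ii)] $N=2$ and {\rm(L)} holds.
\end{itemize}
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:main} used only (S$'$) and (C$'$), and it used (C$'$) only on two compact families. Games with nonsingular $J$ are dense, as one sees by adding a small multiple of $I$ to each $Q_i$. So (S$'$) holds on $\cQ$ in both cases, by continuity.

In case (i), the linearized protocol with $c=Jx^\star$ satisfies $\|F(x^k)\|\le\epsilon_k\|x^\star\|$ for all $x^\star$. For fixed $k$ and $x^\star$, this inequality extends to singular $J$ by continuity. Taking the NE of least norm, for which $\|x^\star\|\le\|c\|/\sigma$, gives (C$'$).

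In case (ii), $J$ has rank $2d=Nd$ on both families. Hence $A(Q)^k\to0$ uniformly on them, and \eqref{dc} gives (C$'$) there.
\end{proof}

\subsection{Uncoupled Periodic Methods}
Some methods, such as extragradient, make several plays per iteration and send no messages. Call a method \emph{uncoupled with period $p$} if its round consists of $p$ publicly observed plays, the first of which is $x$. We require smooth rules, as in Assumption~\ref{ass}, and that all states and plays stay at $0$ when $c=0$.

\begin{corollary}
The least period of an uncoupled method that solves $\cQ$ is exactly $N$.
\end{corollary}
\begin{proof}
Regard the last $p-1$ plays as messages. Theorem~\ref{thm:main} gives $(p-1)d\ge(N-1)d$. Conversely, after playing $x_i$, player $i$ can play $x_i+\nabla_jV_i(x)$ for each $j\ne i$ in turn. This reveals all the messages of GNI descent.
\end{proof}

\section{Lower Bound for General Protocols}\label{sec:loud}
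A protocol that is not quiet can broadcast information about $Q_i$ itself, as a Newton-type method would. The matrices in \eqref{opp} then depend on $Q_1$, and there is no fixed matrix $G$. However, the opponents must stay at rest whatever they hear about $Q_1$. A direction of message space that carries such information therefore cannot also be used for steering.

\begin{theorem}\label{thm:loud}
Any protocol that solves $\cQ$ has $b_i\ge(N-2)d$ for every player $i$.
\end{theorem}
\begin{proof}
We may assume $N\ge3$, so that $m\ge2$. For a unit vector $g\in\R^m$, take the game for $\cQ$ from the proof of Theorem~\ref{thm:main} with loose opponents, but with $Z=e_1g^T$ and $u=e_1$. It has an NE, and $\rank J=d+1$ for all $g$. So one $z>1$ satisfies Lemma~\ref{lem:lin}(b) for all $g$.

Let $t(g)=\hat x_{-1}$. As in \eqref{track}, $g^Tt(g)\ge\frac12$. The map $t/\|t\|$ is thus homotopic to the identity of the sphere $\mathbb S^{m-1}$, and so it is onto. Hence the multiples of the vectors $t(g)$ fill $\R^m$.

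Before linearization, the opponents form a smooth system $s_o^+=\Phi(s_o,y)$, where $\Phi$ does not depend on $g$. Let $\theta(g)\in\R^\ell$ be the value of $y$ at $c=0$, $s=0$. The matrices $A_o$ and $B_o$ are the partial derivatives of $\Phi$ at $(0,\theta(g))$. They depend on $g$ only through $\theta(g)$. By Assumption~\ref{ass}, $\Phi(0,\theta(g))=0$ for all $g$, and therefore
\begin{equation}\label{blind}
 B_o\,d\theta=0.
\end{equation}
Consider the set
\[
 \mathcal M=\{(g,s_o,y):\ g\in\mathbb S^{m-1},\ \ zs_o=A_os_o+B_oy\}.
\]
For each $g$ these linear equations are independent, since they belong to the nonsingular system of Lemma~\ref{lem:lin}(a). So $\mathcal M$ is a smooth vector bundle of rank $\ell$ over the sphere. Let $\Psi:\mathcal M\to\R^m$ return the action coordinates of $s_o$. Its image contains all multiples of all $t(g)$, so $\Psi$ is onto.

We claim that $\rank d\Psi\le\ell$ everywhere. Fix a point of $\mathcal M$, and let $j$ be the rank of $d\theta$ at its base point $g$. The tangent vectors $(\dot g,\dot s_o,\dot y)$ with $d\theta(\dot g)=0$ form a subspace of codimension $j$. For such a vector, $(\dot s_o,\dot y)$ lies in the fiber over $g$. By \eqref{blind}, this $\ell$-dimensional fiber contains the $j$-dimensional space $\{0\}\times\range d\theta$, on which $\Psi$ vanishes. Hence $\rank d\Psi\le j+(\ell-j)=\ell$.

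If $\ell<m$, every point of $\mathcal M$ is critical, and by Sard's theorem $\Psi$ is not onto. Therefore $d+b_1=\ell\ge(N-1)d$.
\end{proof}

\section{Lower Bound without a Rate}\label{sec:norate}
We now assume only (L), for any number of players. Let $a_i$ be the number of messages of other players on which the rules of player $i$ depend. A protocol is \emph{point-to-point} if each message is read by at most one player besides its sender, so that $\sum_ia_i\le\sum_ib_i$. GNI descent is point-to-point, with $N(N-1)d$ messages in total.

The proof applies the mixed-Hessian argument twice, to a right and to a left null vector of the fixed-point equations. Stability forces the two to vary in almost orthogonal directions, so the two bounds add.

\begin{theorem}\label{thm:norate}
A quiet protocol satisfying {\rm(L)} has $a_i+4b_i\ge(N-5)d-2$ for every $i$. If it is point-to-point, it sends at least $N\big((N-5)d-2\big)/5$ messages per round.
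\end{theorem}
\begin{proof}
The second claim follows from the first by summing over $i$. Take $i=1$, and keep in $w$ only $x_{-1}$ and the $a_1$ messages that player~1 reads. Then $(y,w)\in\R^K$ with $K=\ell+m+a_1$.

\emph{Step 1: singular games.} Let $\Delta(Q)=\det(I-A(Q))$. If $J$ is nonsingular, then $\Delta>0$ by (L). If $J$ is singular, then $\Delta=0$, since otherwise \eqref{dc} would keep $J^{-1}$ bounded at the nonsingular games nearby.

Let $U$ be the set of $Q\in\cQ$ for which $J$ has corank one and its unit left null vector $\lambda$ has $\lambda_1\ne0$. It contains the profile in which every $Q_i$ equals $\frac14(I+e_1e_{d+1}^T+e_{d+1}e_1^T)$. Let $v$ be the unit right null vector of $J$. Since the diagonal blocks of $J$ are invertible, $\lambda_{-1}\neq0$ and $v_{-j}\ne0$ for all $j$. Taking a Schur complement shows that, up to a smooth nonvanishing factor, $\det(J+\dot J)$ equals
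\begin{equation}\label{schur}
 \lambda^T\dot Jv-\lambda^T\dot JJ^\dagger\dot Jv+O(\|\dot J\|^3),
\end{equation}
where $J^\dagger$ is the pseudoinverse. The linear term can be made nonzero by varying $Q_1$ alone, and also by varying $Q_o$ alone. In particular, $U$ is a smooth hypersurface. Below we repeatedly replace $U$ by a nonempty open subset.

\emph{Step 2: the mixed Hessian.} At a point of $U$, let $\cT_1$ and $\cT_o$ be the spaces of tangent vectors to $U$ that move only $Q_1$ and only $Q_o$, respectively. Let $\mathcal H$ be the Hessian of $\det J$ restricted to $\cT_1\times\cT_o$. We claim that
\begin{equation}\label{rankH}
 \rank\mathcal H\ge m-1.
\end{equation}
Let $\dot J$ and $\dot J'$ be variations coming from $\cT_1$ and $\cT_o$, with $\dot Jv=0$. By \eqref{schur}, the value of $\mathcal H$ on them is a fixed nonzero multiple of $(\dot J^T\lambda)^TJ^\dagger(\dot J'v)$.

The vector $\dot J^T\lambda$ can be any $h\perp v$. Indeed, choose a symmetric $\dot J_{11}$ with $\dot J_{11}\lambda_1=h_1$. Then choose the remaining part $O\in\R^{d\times m}$ of $\dot J_1$ with $O^T\lambda_1=h_{-1}$ and $Ov_{-1}=-\dot J_{11}v_1$. These two conditions are compatible because $h^Tv=0$. By varying off-diagonal blocks, $\dot J'v$ can be any vector of $\lambda^\perp$ whose first block is zero. Such vectors form a space of dimension $m-1$. Since $J^\dagger$ maps $\lambda^\perp$ bijectively onto $v^\perp$, \eqref{rankH} follows.

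\emph{Step 3: eliminating the states.} Put $s^+=s$ and $c=0$ in \eqref{one}--\eqref{opp}. The resulting square system has determinant $\Delta$, up to a fixed sign. At a point of $U$, Step~1 shows that the system becomes nonsingular after a change of $Q_1$ alone, and also after a change of $Q_o$ alone. So each side's equations are independent, and the columns of its own state have full rank.

Near this point we can therefore eliminate $s_1$ and $s_o$ by row operations that are smooth in $Q_1$ and in $Q_o$, respectively. The remaining equations read
\[
 X_1(Q_1)^T(y,w)=0,\qquad (y,w)\in\range X_o(Q_o),
\]
where $X_1$ and $X_o$ are smooth $K\times\ell$ matrices of rank $\ell$. Put $T=X_1^TX_o$. Then $\det T$ is $\Delta$ times a continuous nonvanishing function. Locally, $\det T$ vanishes exactly where $\det J$ does, and it does not change sign. Hence $d(\det T)=0$ at the points of $U$.

\emph{Step 4: an orthogonality relation.} Shrink $U$ so that $T$ has constant rank on it. We claim that, after shrinking further, there are smooth nonzero vectors $\phi,\psi$ on $U$ with
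\[
 \phi^TT=0,\qquad T\psi=0,\qquad \phi^T\dot T\psi=0\ \text{ for every variation of }Q.
\]
For variations tangent to $U$, the last equation follows by differentiating $T\psi=0$. It remains to satisfy it for one transversal vector field. If $T$ has corank one, it holds because $\phi^T\dot T\psi$ is proportional to the derivative of $\det T$. If the corank is at least two, choose any smooth nonzero $\psi$ in the kernel. We then have one linear condition on $\phi$ in a space of dimension at least two, and it has a smooth nonzero solution on an open set. This proves the claim.

Define nonzero vectors $\xi=X_1\phi$ and $\omega=X_o\psi$ in $\R^K$. We have $\xi^TX_o=0$, and varying $Q_o$ alone gives $\xi^T\dot X_o\psi=0$. Hence $\xi^Td\omega=0$ on $U$. Taking the exterior derivative gives
\begin{equation}\label{symp}
 d\xi(e)^Td\omega(e')=d\xi(e')^Td\omega(e)\qquad(e\in\cT_1,\ e'\in\cT_o).
\end{equation}

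\emph{Step 5: counting ranks.} Shrink $U$ so that the four maps $(Q_1,\omega)$, $(Q_o,\omega)$, $(Q_1,\xi)$ and $(Q_o,\xi)$ have constant rank on it. Suppose that $e\in\cT_1$ and $e'\in\cT_o$ both lie in $\ker d\omega$. They are then tangent to curves $(Q_1(t),Q_o)$ and $(Q_1,Q_o(t'))$ in $U$ along which $\omega$ is constant. Thus $X_1(Q_1(t))^T\omega=0$ and $\omega\in\range X_o(Q_o(t'))$. It follows that $T$, and hence $J$, is singular at $(Q_1(t),Q_o(t'))$ for all small $t$ and $t'$. Taking the mixed derivative gives $\mathcal H(e,e')=0$. By \eqref{rankH},
\[
 \rank d\omega|_{\cT_1}+\rank d\omega|_{\cT_o}\ge m-1.
\]
The same argument applies to $\xi$, which lies in $\range X_1$ and satisfies $X_o^T\xi=0$.

Now $d\omega(\cT_1)\subset\range X_o$ and $d\xi(\cT_o)\subset\range X_1$, and both ranges have dimension $\ell$. So $d\omega|_{\cT_o}$ and $d\xi|_{\cT_1}$ each have rank at least $m-1-\ell$. By Sylvester's inequality, the bilinear form on the left of \eqref{symp} has rank at least $2(m-1-\ell)-K$. The form on the right has rank at most $\ell$. Therefore $K+3\ell\ge2m-2$. Substituting $K=\ell+m+a_1$ and $\ell=d+b_1$ gives $a_1+4b_1\ge m-4d-2$.
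\end{proof}

\section{Conclusions}
The cross-gradients exchanged by GNI descent are the exact cost of its convergence in all quadratic games. Among quiet time-invariant protocols, each player needs $(N-1)d$ numbers per round in general games and $d$ in potential games. Neither memory nor a slower rate reduces these numbers. Two questions remain open. For protocols that are not quiet, our upper and lower bounds differ by $d$ per player. Under condition (L) alone, we have the exact bound for two players and the right order in $N$ for point-to-point messages, but we do not know whether broadcast can reduce the total to $o(N^2d)$.

\end{document}
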